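\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\viol}{viol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\arc}{\mathsf{a}}
\newcommand{\dcyc}{\delta_{\mathrm{cyc}}}

\title{The Square-Root Threshold\\for Optimal Cyclic Group Selection}
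\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group selection asks for the permutation group of order $M$ that best commutes with an $M\times M$ covariance matrix. Thornton's double-commutator method finds the best generator in a supplied linear span in polynomial time. We determine what is achievable when no span is supplied and the generator must be a cyclic shift in an unknown ordering. A shift that commutes exactly is known to be computable in polynomial time. We prove that the smallest commutativity residual is nevertheless NP-hard to approximate within $M^{1/2-\varepsilon}$ for every $\varepsilon>0$. This holds for diffusion covariances of graphs of maximum degree nine. On that class the exponent is optimal, since ratio $O(\sqrt M)$ is attainable in polynomial time. In graph terms, it is NP-hard to distinguish graphs in which some $M$-cycle preserves all but $M^{\varepsilon}$ edges from graphs in which every permutation moving half the vertices breaks $M^{1-\varepsilon}$ edges. The reduction is deterministic and starts directly from 3SAT. Its main step is a near-linear hardness gap for decoding binary codes generated by the cyclic shifts of a few sparse words.
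\end{abstract}

\noindent\textbf{Index Terms}: Group selection, commutativity residual, hardness of approximation, approximate automorphism, circulant graphs, quasi-cyclic codes.

\section{Introduction}

In the algebraic diversity framework, a covariance matrix $\bR$ is estimated by averaging over a group that commutes with it. Thornton~\cite{thornton} poses the choice of this group as an optimization problem, and measures a permutation $\sigma\in S_M$ by its commutativity residual
\begin{equation}
\delta(\sigma,\bR)=\frac{\|\bP_\sigma\bR-\bR\bP_\sigma\|_F}{\|\bR\|_F}.
\end{equation}
Part of that paper divides by a further factor $\|\bP_\sigma\|_F=\sqrt M$, which does not affect approximation ratios. The basic case is the cyclic group $\mathbb Z_M$, which models stationary signals. Its directed Cayley graph on one generator has adjacency matrix $\bP_\sigma$ for an $M$-cycle $\sigma$. In this case Problem~1 of~\cite{thornton} becomes the following.

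\begin{problem}[Cyclic Group Selection]\label{prob}
Given a rational symmetric positive definite matrix $\bR$, find an $M$-cycle $\sigma$ minimizing $\delta(\sigma,\bR)$. The minimum is denoted $\dcyc(\bR)$.
\end{problem}

\subsection{The Complexity Landscape}

The double-commutator generalized eigenvalue problem (DC-GEVP) of~\cite{thornton} minimizes the residual over the span of a given basis. Its completeness guarantee for $\mathbb Z_M$ assumes that the coordinates are known, and the design of the basis and the behavior at a positive acceptance threshold are left open.

The cyclic case looks like the best place to remove these restrictions. A theorem of Evdokimov and Ponomarenko~\cite{ep} decides in polynomial time whether $\dcyc(\bR)=0$, with no knowledge of the coordinates. Hence hardness of approximation cannot be inherited from the exact problem. For sparse graph covariances their theorem gives a crude $O(\sqrt M)$-approximation: return a commuting cycle if there is one, and an arbitrary cycle otherwise. We show that no polynomial-time method improves the exponent of this rule unless $\mathrm P=\mathrm{NP}$.

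\subsection{Contributions}

The \emph{diffusion covariance} of a graph with Laplacian $\bL$ is $(\mathbf I+\bL)^{-1}$, as in~\cite[Example~1]{thornton}.

\begin{theorem}[Square-Root Hardness]\label{thm:main}
Fix $0<\varepsilon<1/4$. For diffusion covariances $\bR$ of simple graphs with $M$ vertices and maximum degree at most $9$, it is NP-hard, under deterministic many-one reductions, to distinguish the following cases.
\begin{enumerate}
\item[(Y)] $\dcyc(\bR)\le M^{-1/2+\varepsilon}$.
\item[(N)] Every permutation $\sigma$ moving at least $M/2$ coordinates has $\delta(\sigma,\bR)\ge M^{-\varepsilon}$.
\end{enumerate}
\end{theorem}

Case (N) excludes every nonidentity element of every regular group, cyclic or not. We complement the theorem as follows.

\begin{enumerate}
\item We show that the exponent $1/2$ is optimal on this class, and we give a polynomial-time $2M^2$-approximation for arbitrary covariances (Theorem~\ref{thm:upper}).
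\item We deduce a limit on every polynomial-time basis design and rounding rule for the DC-GEVP (Corollary~\ref{cor}).
\item We prove a near-linear hardness gap for quasi-cyclic codes with few sparse generators (Theorem~\ref{thm:code}). This is the technical core of the paper.
\end{enumerate}

\subsection{Related Work}

\textbf{Exact problems.} Lubiw~\cite{lubiw} proved that detecting a fixed-point-free automorphism is NP-complete. Fokam Souop and Bitjoka~\cite{completion} obtain NP-completeness of exact Cayley completion and editing problems from Hamiltonicity. These results give no approximation gap for Problem~\ref{prob}.

\textbf{Approximate isomorphism.} Grohe, Rattan and Woeginger~\cite{grw} proved NP-hardness of Frobenius-norm matching for restricted pairs of graphs. O'Donnell, Wright, Wu and Zhou~\cite{owwz} proved a constant gap for robust isomorphism under the random 3XOR hypothesis. We follow them in turning linear equations into graphs with the gadgets of Cai, F\"urer and Immerman~\cite{cfi}. Problem~\ref{prob} adds a severe constraint. If an $M$-cycle breaks only $M^\varepsilon$ edges, then the whole instance, including every gadget, must be shift-invariant outside about $M^\varepsilon$ places.

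\textbf{Nearest codeword.} Polynomial-factor NP-hardness of the closest vector problem was established in~\cite{openai}. Song~\cite{song} reached the factor $n^{1/2-\varepsilon}$ for that problem and $n^{1-\varepsilon}$ for general binary codes. The idea of decoding a sparse table through its power sums and a low-rank Hankel matrix comes from this line of work, and ultimately from BCH decoding. Those theorems do not assert sparse generators or a long cyclic symmetry, and we need both at once. We do not use them as black boxes.

\textbf{Algebraic tools.} Lemma~\ref{lem:interp} adapts the representation of high powers by low-degree polynomials from Parvaresh--Vardy codes and the associated expanders~\cite{pv,guv}. Lemma~\ref{lem:lines} uses the two-dimensional array argument of Rubinfeld and Sudan~\cite{rs}.

\section{Mathematical Preliminaries}

\subsection{Residuals of Graph Covariances}

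For a graph and a permutation $\sigma$ of its vertices, call a pair $\{u,v\}$ \emph{changed} if exactly one of $\{u,v\}$ and $\{\sigma u,\sigma v\}$ is an edge. Let $\cost(\sigma)$ count the changed pairs. This count is subadditive under composition.

\begin{lemma}\label{lem:cost}
For diffusion covariances of graphs of maximum degree $\Delta$, we have $\delta(\sigma,\bR)=\Theta_\Delta\bigl(\sqrt{\cost(\sigma)/M}\bigr)$.
\end{lemma}

\begin{proof}
The eigenvalues of $\bR$ lie in $[(2\Delta+1)^{-1},1]$, and $[\bP_\sigma,\bR]=-\bR[\bP_\sigma,\bL]\bR$. Moreover,
\[
\|[\bP_\sigma,\bL]\|_F^2=2\cost(\sigma)+\sum_v(\deg\sigma v-\deg v)^2,
\]
and the last sum is at most $2\Delta\cost(\sigma)$.
\end{proof}

\subsection{Fields and Parameters}

We reduce from 3SAT. After padding, the formula has $m$ variables and $m$ clauses, where $m$ is large in terms of a fixed integer $s\ge4$. Logarithms are binary. Let $\rho$ be the power of two in $[m^2,2m^2)$, and put
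\[
q=\rho^s,\quad n=q^s,\quad \ell=n-1,\quad h=q/\rho,\quad D=2sh,\quad d=3\log n,\quad k=(d+1)(m+1).
\]
We use a tower of fields of characteristic two,
\[
\F_q\subset\F_n\subset\K\subset\E,\qquad |\K|=n^{36},\qquad [\E:\K]=k.
\]
Put $\nu=[\E:\F_2]$. We construct $\E=\F_2(\theta)$ in deterministic polynomial time~\cite{shoup} and find its subfields by linear algebra. Since $k=O(m\log m)$ and $\nu=O(m\log^2m)$,
\begin{equation}\label{eq:room}
\nu<\rho,\qquad [\E:\F_q]\cdot sD=72s^3kh<q.
\end{equation}
The cyclic symmetry of the construction is the group $Z=\F_n^*$, of odd order $\ell$. A quantity is \emph{small} if it is at most $q^c$ for an absolute constant $c$. Small quantities are thus $\ell^{O(1/s)}$, while $\ell$ is polynomial in $m$.

We write $|\alpha|_q$ for the base-$q$ digit sum of $\alpha$, set $0^0=1$, and put $\mathcal W=\{0\}\cup\{2^j:0\le j<\nu\}$. The \emph{power sums} of $S\subseteq\E$ are $\sum_{W\in S}W^a$ for $0\le a<n$. Three standard facts are used.

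\begin{enumerate}
\item[(F1)] As a function of the binary coordinates of $W$, the power $W^a$ has degree at most the number of ones in the binary expansion of $a$. A function of degree less than $d$ sums to zero over a $d$-dimensional affine $\F_2$-space.
\item[(F2)] Two subsets of $\E$ of size at most $n/2$ with equal power sums are equal, by the Vandermonde determinant.
\item[(F3)] Every $\F_2$-linear functional on $\E$ has the form $W\mapsto\Tr(cW)=\sum_{j<\nu}(cW)^{2^j}$.
\end{enumerate}

\section{A Shift-Equivariant Encoding}

We encode each element of the exponentially large field $\E$ as a sparse table indexed by $Z$. Multiplication by an element of $Z$ will shift the table.

\subsection{Sparse Representation of Powers}

\begin{lemma}[Interpolation]\label{lem:interp}
One can compute $\F_n$-linear maps $f_p:\E\to\F_n$ and constants $c_p\in\E$, for $p\in\F_q$, such that
\[
W^\alpha=\sum_{p\in\F_q}c_p\,f_p(W)^\alpha
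\]
for all $W\in\E$ and all $1\le\alpha\le\ell$ with $|\alpha|_q\le sD$.
\end{lemma}

\begin{proof}
The elements $\theta_j=\theta^{q^{-j}}$, $0\le j<s$, each generate $\E$ and are pairwise nonconjugate over $\F_n$. By the Chinese remainder theorem there is a unique $F_W\in\F_n[X]$ of degree less than $[\E:\F_q]$ with $F_W(\theta_j)=W$ for all $j$. It depends $\F_n$-linearly on $W$. Put $f_p(W)=F_W(p)$.

Let $F_W^{(j)}$ be obtained by raising the coefficients of $F_W$ to the power $q^j$. Then $F_W^{(j)}(\theta)=W^{q^j}$, and $F_W^{(j)}(p)=f_p(W)^{q^j}$ for $p\in\F_q$. If $\alpha$ has digits $\alpha_j$, the polynomial $\prod_j(F_W^{(j)})^{\alpha_j}$ has degree less than $q$ by~\eqref{eq:room}. Take $c_p$ to be the Lagrange coefficients that express the value of such a polynomial at $\theta$ through its values on $\F_q$.
\end{proof}

Say that $\alpha\in[1,\ell]$ \emph{passes} the pair $(u,v)\in\F_n^2$ if $p\mapsto(u+pv)^\alpha$ agrees on $\F_q$ with a polynomial of degree at most $D$. By Reed--Solomon duality, this is equivalent to
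\begin{equation}\label{eq:pass}
\sum_{p\in\F_q}p^i(u+pv)^\alpha=0\qquad(0\le i<q-1-D).
\end{equation}

\begin{lemma}[Few Lines]\label{lem:lines}
One can compute in polynomial time a small list $\mathcal L$ of pairs such that the set $\mathcal A$ of exponents passing all listed pairs satisfies
\[
\{\alpha\in[1,\ell]:|\alpha|_q\le D\}\subseteq\mathcal A\subseteq\{\alpha\in[1,\ell]:|\alpha|_q\le sD\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lines}.

\begin{definition}[Tables]
Let
\[
\mathcal E=\Bigl\{w+h\sum_{j<s}\beta_jq^j:\ w\in\mathcal W,\ 0\le\beta_j<2\rho\Bigr\}.
\]
A \emph{table} is a function $x:\mathcal E\times Z\to\E$. Its weight $|x|$ is its number of nonzero entries. Its \emph{shift} by $\lambda\in Z$ is $x^\lambda(e,b)=x(e,b/\lambda)$, and its \emph{moments} are
\[
\widehat x(e,\alpha)=\sum_{b\in Z}x(e,b)\,b^{e+\alpha}.
\]
It is \emph{null} if $\widehat x(e,\alpha)=0$ for all $e\in\mathcal E$ and $\alpha\in\mathcal A$. The \emph{encoding} of $W\in\E$ is
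\[
x_W(e,b)=(W/b)^e\sum_{p:\,f_p(W)=b}c_p ,
\]
and the encoding of a set $S\subseteq\E$ is $x_S=\sum_{W\in S}x_W$.
\end{definition}

Both $|\mathcal E|\le2^sq(\nu+1)$ and $|x_W|\le q|\mathcal E|$ are small. Linearity of $f_p$ and Lemma~\ref{lem:interp} give
\begin{equation}\label{eq:enc}
x_{\lambda W}=x_W^\lambda,\qquad \widehat{x_W}(e,\alpha)=W^{e+\alpha}\quad(\alpha\in\mathcal A).
\end{equation}
Each $e\in\mathcal E$ is the sum of an element of $\mathcal W$ and an integer below $4n$. The indicator of $f_p(W)=b$ has binary degree at most $\log n$. By (F1), therefore,
\begin{equation}\label{eq:degree}
W\mapsto x_W\ \text{ has binary degree at most }\ 2\log n+3<d.
\end{equation}

\subsection{Generation by Few Orbits}

\begin{lemma}[Null Tables]\label{lem:null}
The null tables are the $\F_2$-span of the shifts of a small, explicit set of tables of weight at most $q$.
\end{lemma}

\begin{proof}
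Take $e\in\mathcal E$, $(u,v)\in\mathcal L$, $0\le i<q-1-D$, and $c$ in an $\F_2$-basis of $\E$. Form the table that is zero outside row $e$ and has entry $c\,b^{-e}\sum_{p:\,u+pv=b}p^i$ at $(e,b)$. Its moment at $(e,\alpha)$ is $c$ times the sum in~\eqref{eq:pass}.

The $\F_2$-span of the shifts of these tables is an $\E$-subspace. On row $e$, the moments with $1\le\alpha\le\ell$ form an invertible Fourier transform. A shift multiplies them by the pairwise distinct characters $\lambda^{e+\alpha}$. A shift-invariant subspace of the row is therefore determined by the set of moments that vanish on it. Here that set is $\mathcal A$.
\end{proof}

Define the \emph{signature} of $W$ by $\mu(W)=(W^{a+w})_{1\le a\le5n,\ w\in\mathcal W}$. By~\eqref{eq:enc}, for fixed $\gamma\in\E$ the class of $x_{\gamma W}$ modulo null tables is a linear function of $\mu(W)$.

\begin{lemma}[Few Orbits]\label{lem:orbits}
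Given a $\K$-subspace $V\subseteq\E$, one can compute in polynomial time a small set $V_0\subseteq V$ such that every $\mu(W)$ with $W\in V$ lies in the $\F_2$-span of $\{\mu(\lambda W'):\lambda\in Z,\ W'\in V_0\}$.
\end{lemma}

The proof is in Appendix~\ref{app:orbits}.

\subsection{Decoding a Sparse Table}

An exponentially large set can have a sparse encoding through cancellation. The next lemma replaces it by a set of few elements in the same subspace.

\begin{lemma}[Decoding]\label{lem:decode}
Let $V\subseteq\E$ be an $\F_2$-subspace and let $S\subseteq V$. Suppose that $x+x_S$ is null and $|x|\le n/(8q)$. Then some $S'\subseteq V$ with $|S'|\le q|x|+1$ has the same power sums as $S$.
\end{lemma}

\begin{proof}
\emph{Rank.} Write $a\in[0,n)$ as $a=\alpha+\beta$, where $\alpha=\sum_j\alpha_jq^j$ with $0\le\alpha_j<h$ and $\beta=h\sum_j\beta_jq^j$ with $0\le\beta_j<\rho$. There are $q$ possible values of $\beta$. Split $a'\in[0,n)$ in the same way. Then $|\alpha+\alpha'+1|_q\le D$, so~\eqref{eq:enc} gives
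\[
H_{(a',w),a}:=\sum_{W\in S}W^{a+a'+1+w}
=\sum_{b\in Z}x(\beta+\beta'+w,b)\,b^{a'+1+w}\cdot b^a
\qquad(w\in\mathcal W).
\]
Every column of $H$ is thus a combination of vectors indexed by pairs $(\beta,b)$, at most $q|x|$ of which are nonzero. Hence the first $q|x|+1$ columns are dependent. This gives a nonzero $A\in\E[X]$ with $1\le\deg A\le q|x|+1\le n/4$ and
\begin{equation}\label{eq:ann}
\sum_{W\in S}A(W)\,W^{a'+w}=0\qquad(0\le a'<n,\ w\in\mathcal W).
\end{equation}

\emph{Binary coefficients.} Let $g:\E\to\F_2$ be the constant $1$ or a linear functional. For a polynomial $f$ of degree less than $n$ over the algebraic closure $\overline\E$, put $\Lambda_g(f)=\sum_{W\in S}g(W)f(W)$. By~\eqref{eq:ann} and (F3), this depends only on $f$ modulo $A$. So $\Lambda_g$ is a linear functional on the algebra $\overline\E[X]/(A)$.

Every class has a representative of degree less than $n/4$, and $g$ takes values in $\F_2$. Hence $\Lambda_g(f^2)=\Lambda_g(f)^2$ throughout the algebra. It follows that $\Lambda_g$ vanishes on nilpotents and takes values in $\F_2$ on idempotents. Let $\iota_\omega$ be the primitive idempotent belonging to a root $\omega$ of $A$. Since $f-\sum_\omega f(\omega)\iota_\omega$ is nilpotent,
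\begin{equation}\label{eq:atoms}
\Lambda_g(f)=\sum_\omega\Lambda_g(\iota_\omega)f(\omega).
\end{equation}
Put $S'=\{\omega:\Lambda_1(\iota_\omega)=1\}$. This set has the required size and power sums.

\emph{Membership in $V$.} Choose a basis $(v_i)$ of $V$ and linear functionals $g_i$ with $W=\sum_ig_i(W)v_i$ on $V$. Then $\Lambda_1(Xf)=\sum_iv_i\Lambda_{g_i}(f)$. Taking $f=\iota_\omega$ with $\omega\in S'$ and using~\eqref{eq:atoms} gives $\omega=\sum_iv_i\Lambda_{g_i}(\iota_\omega)$. The coefficients lie in $\F_2$, so $\omega\in V$.
\end{proof}

\section{The Reduction to a Quasi-Cyclic Code}

For a binary word $t$ indexed by $[N]\times\mathbb Z_\ell$, write $t^{(y)}(i,u)=t(i,u+y)$. Distances between words are Hamming distances.

\begin{theorem}[Quasi-Cyclic Decoding Gap]\label{thm:code}
Fix $\eta>0$. A deterministic polynomial-time algorithm maps a 3SAT formula to integers $\ell$ and $N\le\ell^\eta$, a word $t\in\F_2^{[N]\times\mathbb Z_\ell}$, and at most $\ell^\eta$ generating words of weight at most $\ell^\eta$. Let $C$ be the span of all shifts of the generating words.
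\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $\dist(t,C)\le\ell^\eta$.
\item[(ii)] Otherwise, $\dist(t+t^{(y)},C)\ge\ell^{1-\eta}$ for every nonzero $y\in\mathbb Z_\ell$.
\end{enumerate}
The integer $\ell$ can be made larger than any given constant.
\end{theorem}

\begin{proof}
We represent an assignment by a product of linear factors, built and checked one step at a time along a path.

\emph{Levels and arcs.} Choose distinct elements $\zeta_{j,z}\in\F_q$ for $1\le j\le m$ and $z\in\{0,1\}$. There are levels $0,\ldots,2m$. Each arc $\arc$ goes from a level $j-1$ to level $j$, and has a multiplier $\gamma_\arc\in\K[X]$ and a guard subspace $G_\arc\subseteq\K[X]$.
\begin{itemize}
\item For $j\le m$ there is one arc for each $z\in\{0,1\}$. Its multiplier is $X-\zeta_{j,z}$, and its guard consists of the polynomials of degree at most $j-1$.
\item For $j>m$ there is one arc for each literal ``$z_i=z$'' of clause $j-m$. Its multiplier is $1$, and its guard consists of the polynomials of degree at most $m$ that vanish at $\zeta_{i,z}$.
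\end{itemize}
Identify $\E$ with the polynomials over $\K$ of degree less than $k$ through $X\mapsto\theta$. Cut each element into blocks, $W=\sum_{i=0}^dW_iX^{i(m+1)}$ with $\deg W_i\le m$. Define the $\K$-subspaces
\[
V_\arc=\{W:\ W_i\in G_\arc\text{ for all }i\},\qquad E_i=\{W:\ W_i=W_0\}\quad(1\le i\le d).
\]
On $V_\arc$, multiplication by $\gamma_\arc$ acts on each block as ordinary polynomial multiplication. In particular it maps $V_\arc\cap E_i$ into $E_i$.

\emph{Chains.} A \emph{slot} is either an arc $\arc$, with space $V_\arc$, or a \emph{drain} $(j,i)$ for $0\le j<2m$ and $1\le i\le d$, with space $E_i$. A \emph{chain} assigns to each slot a subset of its space. Sets are added by symmetric difference. The boundary of a chain $S$ at level $j<2m$ is
\[
\partial_jS=\sum_{\arc\text{ leaving }j}S_\arc+\sum_{\arc\text{ entering }j}\gamma_\arc S_\arc+\sum_{i=1}^dS_{(j,i)}.
\]
A chain is encoded by one table per slot. Writing entries in binary and identifying $Z$ with $\mathbb Z_\ell$ makes this a word on $[N]\times\mathbb Z_\ell$ with $N$ small.

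\emph{The code.} Take an arc $\arc$ entering level $j$, an index $i$, and $W\in V_\arc\cap E_i$. The associated \emph{elementary chain} places $W$ in slot $\arc$ and in drain $(j-1,i)$. If $j<2m$, it also places $\gamma_\arc W$ in drain $(j,i)$. All its boundaries are empty. Let $C$ be spanned by the encodings of elementary chains and by the null tables in each slot.

Modulo null tables, the encoding of an elementary chain with given $\arc$ and $i$ is a linear function of $\mu(W)$. Apply Lemma~\ref{lem:orbits} to each space $V_\arc\cap E_i$. Together with Lemma~\ref{lem:null} and~\eqref{eq:enc}, this shows that $C$ is spanned by the shifts of a small number of words of small weight, computable in polynomial time.

\emph{The target.} Let
\[
U=\Bigl\{1+\sum_{i=1}^du_iX^{i(m+1)}:\ u\in\F_2^d\Bigr\}.
\]
Each $Y\in U\setminus\{1\}$ lies in $E_{i(Y)}$, where $i(Y)$ is the first index with $u_i=1$. Let $t$ encode the chain that places every such $Y$ in drain $(0,i(Y))$. Since $|U|=n^3$, this takes polynomial time.

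For an assignment $z$, put $P_j(z)=\prod_{i\le\min(j,m)}(X-\zeta_{i,z_i})$.

\emph{Part (i).} A satisfying assignment $z$ and a true literal in each clause select arcs $\arc_1,\ldots,\arc_{2m}$. For $Y\in U$, let $\Pi_Y$ be the chain that places $YP_{j-1}(z)$ in slot $\arc_j$ for every $j$. Each block of this element is $0$ or $P_{j-1}(z)$, so it lies in $V_{\arc_j}$.

For $Y\ne1$ these elements also lie in $E_{i(Y)}$. The sum of the corresponding $2m$ elementary chains telescopes to $\Pi_Y$ plus the element $Y$ in drain $(0,i(Y))$. Hence $t+C$ contains the encoding of $\sum_{Y\ne1}\Pi_Y$. By~\eqref{eq:degree} and (F1), this equals the encoding of $\Pi_1$, which has small weight.

\emph{Part (ii).} Let $\lambda\in Z\setminus\{1\}$, and suppose that a word of $t+t^\lambda+C$ has weight at most $n/(8q)$. We show that the formula is satisfiable. Up to null tables, the word encodes a chain $S$ with
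\[
\partial_0S=(U\setminus\{1\})+\lambda(U\setminus\{1\}),\qquad \partial_jS=\varnothing\quad(0<j<2m).
\]
Apply Lemma~\ref{lem:decode} in each slot. The resulting chain $S'$ has at most $n/2$ elements in total, and its boundaries have the same power sums as those of $S$. The power sums of $U$ vanish by (F1). So (F2) gives
\begin{equation}\label{eq:flow}
\partial_0S'=\{1,\lambda\},\qquad\partial_jS'=\varnothing\quad(0<j<2m).
\end{equation}

Let $\mathcal P_j$ be the set of $P_j(z)$ for which $z$ satisfies the first $\max(0,j-m)$ clauses. Thus $\mathcal P_0=\{1\}$. No element of $\mathcal P_j$ lies in any $E_i$, since its only nonzero block is block $0$. For an arc $\arc$ entering level $j$ and for $W\in V_\arc$,
\begin{equation}\label{eq:closed}
W\in\mathcal P_{j-1}\iff\gamma_\arc W\in\mathcal P_j .
\end{equation}
For $j\le m$ this follows from unique factorization. For $j>m$ it holds because the guard forces the chosen literal to be true.

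Let $n_j=\sum_\arc|S'_\arc\cap\mathcal P_{j-1}|$, summed over arcs entering level $j$. Count the elements of $\mathcal P_j$ in~\eqref{eq:flow} modulo two, using~\eqref{eq:closed}. This shows that $n_1$ is odd and that $n_{j+1}\equiv n_j$ for $0<j<2m$. Hence $n_{2m}$ is odd. By~\eqref{eq:closed} the set $\mathcal P_{2m}$ is nonempty, so the formula is satisfiable.

\emph{Parameters.} Choose $s$ so large that all the small quantities above are at most $\ell^\eta$ and $n/(8q)\ge\ell^{1-\eta}$.
\end{proof}

\section{From Codes to Covariances}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:code} with $\eta=\varepsilon/6$.

\emph{A sparse linear system.} The condition $t\in C$ is a linear system with one unknown for each shift of each generator and one equation for each coordinate. Each unknown occurs at most $\ell^\eta$ times. Give every occurrence its own copy, and link the copies of each unknown by a path of equalities. Replace each equation $\xi_1+\cdots+\xi_r=t_c$ by
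\[
p_0=0,\qquad p_j+p_{j-1}+\xi_j=0\quad(1\le j\le r),\qquad p_r=t_c,
\]
with new variables $p_j$. Choose all orderings on orbit representatives and translate them by $\mathbb Z_\ell$.

Every equation now has between one and three variables, and every variable occurs at most three times. Call the variables and equations \emph{sites}. They are indexed by $(i,u)\in[J]\times\mathbb Z_\ell$ with $J=O(\ell^{2\eta})$, and the left-hand sides are invariant under translation of $u$. We call $i$ the \emph{type}. Add unused variables if necessary so that $J\ge\log\ell+3$.

For any word $t'$ used in place of $t$, let $\viol(t')$ be the least number of violated equations. Then
\begin{equation}\label{eq:viol}
\ell^{-\eta}\dist(t',C)\le\viol(t')\le\dist(t',C).
\end{equation}
The upper bound is immediate. For the lower bound, give each original unknown the value of its first copy. Each violated equation then accounts for at most $\ell^\eta$ wrong coordinates.

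\emph{The graph $\Gamma(t)$.} Each site has an \emph{anchor} vertex adjacent to all vertices of its \emph{fiber}. The fiber of a variable consists of two adjacent vertices, one for each value. The fiber of an equation has one vertex for each satisfying local assignment, adjacent to the corresponding value vertices. Whenever the types exist, join the anchor $(i,u)$ to the anchors $(i+1,u)$ and $(i+2,u+2^{i-1})$.

Finally attach a pendant path, or \emph{tail}, with $i$ vertices to each fiber vertex of type $i$, and one with $J^2+i$ vertices to each anchor of type $i$. Anchors and fiber vertices have degrees between $3$ and $9$, and tail vertices have degree at most $2$. There are $M=\Theta(J^3\ell)=O(\ell^{1+6\eta})$ vertices. The fibers and their tails contain only $O(J^2\ell)=o(M)$ of them.

\emph{Satisfiable case.} Some assignment $\xi$ violates at most $\ell^\eta$ equations. Define a bijection $\Gamma(0)\to\Gamma(t)$ that fixes the anchors and adds $\xi$ to values and local assignments. On the fiber of a violated equation use any bijection, and let tails follow their vertices. This map preserves adjacency outside $O(\ell^\eta)$ pairs.

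Translation $u\mapsto u+1$ is an automorphism of $\Gamma(0)$ with $M/\ell$ cycles. Transporting it to $\Gamma(t)$ gives a permutation with $M/\ell$ cycles and cost $O(\ell^\eta)$. Compose this permutation with a cyclic permutation of one representative from each of its cycles. The result is an $M$-cycle of cost $O(\ell^\eta+M/\ell)=O(M^{6\eta})$.

\emph{Unsatisfiable case.} Suppose $f=\cost(\sigma)\le\ell^{1-5\eta}$. We show that $\sigma$ moves $o(M)$ vertices. Let \emph{column} $u$ consist of all vertices of the sites $(i,u)$, including tails. Call it \emph{clean} if it meets no changed pair. At most $2f$ columns are not clean.

On a clean column $\sigma$ preserves degrees and neighborhoods, so it maps each tail onto a tail of the same length. It therefore sends anchors to anchors of the same type, and each fiber follows its anchor. An anchor has at most one neighboring anchor of each type. Consequently there is $y(u)\in\mathbb Z_\ell$ such that $\sigma$ sends site $(i,u)$ to $(i,u+y(u))$ for all $i$. For the same reason, $y(u)=y(u+2^j)$ whenever both columns are clean and $2^j<\ell$.

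Join two independent uniform columns $u,u'$ by adding the binary digits of $u'-u$ one at a time. Given the difference, this path visits $O(\log\ell)$ columns, each uniformly distributed. It meets an unclean column with probability $O(f\log\ell/\ell)$. Fixing a suitable $u$, we find a value $y$ such that all but $O(f\log\ell)$ columns $u'$ are clean and have $y(u')=y$. Call these columns \emph{regular}.

For a variable $v$ in a regular column, let $\xi_v$ be the bit that $\sigma$ adds to the values in its fiber. Set all other variables to zero. Consider an equation that lies in a regular column and has all its variables in regular columns. By adjacency, $\sigma$ sends a satisfying local assignment $a$ to the assignment $a+\xi$ of the equation translated by $y$. So $\xi$ satisfies this equation for the word $t+t^{(y)}$. Hence
\[
\viol(t+t^{(y)})=O(Jf\log\ell)=o(\ell^{1-2\eta}).
\]
By~\eqref{eq:viol} and Theorem~\ref{thm:code}(ii), this forces $y=0$. Then $\sigma$ fixes the anchors of all regular columns together with their tails, and so moves $o(M)$ vertices.

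Every permutation moving at least $M/2$ vertices therefore has cost greater than $\ell^{1-5\eta}=\Omega(M^{1-11\eta})$. By Lemma~\ref{lem:cost}, the residuals in the two cases are $O(M^{-1/2+3\eta})$ and $\Omega(M^{-11\eta/2})$. These give (Y) and (N) for large $M$.
\end{proof}

\section{Complexity Analysis}

Evdokimov and Ponomarenko~\cite{ep} give a polynomial-time algorithm that finds an $M$-cycle in the automorphism group of a graph, or reports that there is none. Their algorithm works with coherent configurations, so it also applies to any coloring of the ordered pairs of vertices. Only part (ii) below needs the colored form.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Problem~\ref{prob} can be approximated in deterministic polynomial time
\begin{enumerate}
\item[(i)] within $O_\Delta(\sqrt M)$ for diffusion covariances of graphs of maximum degree $\Delta$;
\item[(ii)] within $2M^2$ for all inputs.
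\end{enumerate}
\end{theorem}

\begin{proof}
Part (i): Recover the graph from $\bR^{-1}$, and return an $M$-cycle automorphism if one exists. Otherwise $\dcyc(\bR)=\Omega_\Delta(M^{-1/2})$ by Lemma~\ref{lem:cost}, while every $M$-cycle has residual at most $2$.

Part (ii): Coloring pairs by their entries handles the case $\dcyc(\bR)=0$. Otherwise let $\sigma$ be optimal, and put $r=\|[\bP_\sigma,\bR]\|_F$. It has $M$ orbits on ordered pairs, each of length $M$. The entries on one orbit lie in an interval whose length is at most the sum of their successive absolute differences. By Cauchy--Schwarz, these intervals have total length at most $Mr$.

Let $w$ be the power of two in $(Mr,2Mr]$. Some translate of the grid $w\mathbb Z$ misses all the intervals. Color each pair by the grid cell containing its entry. Then $\sigma$ preserves the coloring, and every $M$-cycle that does so has commutator norm at most $Mw\le2M^2r$.

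The value $w$ lies between the least gap of two distinct entries and $4M\|\bR\|_F$, so there are polynomially many candidates in the input length. Each gives at most $M^2$ distinct color partitions. Try them all and keep the best cycle found.
\end{proof}

Table~\ref{tab} summarizes the resulting picture.

\begin{table}[h]
\centering
\caption{Cyclic selection for diffusion covariances of maximum degree $9$}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Task & Complexity & Source\\
\midrule
Optimize over a supplied linear span & Polynomial & \cite{thornton}\\
Decide whether $\dcyc=0$ & Polynomial & \cite{ep}\\
Approximate $\dcyc$ within $O(M^{1/2})$ & Polynomial & Theorem~\ref{thm:upper}\\
Approximate $\dcyc$ within $M^{1/2-\varepsilon}$ & NP-hard & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Limits on Basis Design and Rounding}

\begin{corollary}\label{cor}
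Suppose $\mathrm P\ne\mathrm{NP}$ and fix $0<\varepsilon<1/4$. On the covariances of Theorem~\ref{thm:main}, no polynomial-time algorithm does either of the following.
\begin{enumerate}
\item[(i)] Compute a certificate $c(\bR)$ with $c(\bR)\le\dcyc(\bR)\le M^{1/2-\varepsilon}c(\bR)$.
\item[(ii)] Whenever $\dcyc(\bR)\le M^{-1/2+\varepsilon}$, find a permutation that moves at least half the coordinates and has residual below $M^{-\varepsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A certificate as in (i) separates the two cases of Theorem~\ref{thm:main} with parameter $\varepsilon/3$. In (ii), the output can be checked, and it exists in case (Y) but not in case (N).
\end{proof}

The eigenvalue reduction of~\cite{thornton} is stated for a given span, and is not contradicted. The corollary shows that this restriction cannot be removed. It applies to every polynomial-time combination of basis construction, deflation and rounding, even when the basis depends on $\bR$. It therefore limits the worst-case guarantees available for the questions of basis design, positive thresholds and joint optimization raised as open problems in that paper.

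The critical acceptance threshold is also determined. For a suitable constant $c>0$, a cycle with residual below $cM^{-1/2}$ can be found in polynomial time whenever one exists, since it must be an automorphism. At threshold $M^{-1/2+\varepsilon}$ the same task is NP-hard. The hard covariances are given exactly and have condition number at most $19$.

\subsection{Open Problems}

\begin{itemize}
\item[(O1)] \textbf{Arbitrary covariances.} Assuming $\mathrm P\ne\mathrm{NP}$, the best approximation exponent for unrestricted inputs lies between $1/2$ and $2$. We have determined it only for bounded-degree diffusion covariances.
\item[(O2)] \textbf{Nearest circulant.} A small residual allows entries to drift slowly around the cycle. Theorem~\ref{thm:main} therefore does not settle the approximability of the distance to the nearest relabeled circulant matrix.
\end{itemize}

\section{Conclusion}

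For bounded-degree diffusion covariances, the best polynomial-time approximation exponent for cyclic group selection is exactly $1/2$ unless $\mathrm P=\mathrm{NP}$. Exact cyclic symmetry can be found in unknown coordinates, but $M^\varepsilon$ broken edges are enough to hide it from every polynomial-time method.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{Appendix~\thesection.}{0.5em}{}

\section{Proof of the Few Lines Lemma}\label{app:lines}

The first inclusion holds for any list, because $(u+pv)^\alpha=\prod_j(u^{q^j}+pv^{q^j})^{\alpha_j}$ for $p\in\F_q$.

Suppose that $\alpha$ passes $(0,1)$ and fails less than a $1/(2q)$ fraction of the pairs $(1,v)$. We claim that $|\alpha|_q\le sD$. Passing is invariant under scaling a pair by an element of $Z$. So for every fixed $u$, including $0$, a uniform $v$ gives failure with probability less than $1/(2q)$.

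Fix any pair $(u,v)$, choose $u',v'\in\F_n$ independently and uniformly, and consider the array
\[
\bigl(u+pv+p'(u'+pv')\bigr)^\alpha\qquad(p,p'\in\F_q).
\]
Its slice with $p$ fixed belongs to the pair $(u+pv,\,u'+pv')$. Its slice with $p'\ne0$ fixed belongs to the uniform pair $(u+p'u',\,v+p'v')$. By a union bound, some choice of $u',v'$ makes all these $2q-1$ pairs pass. A polynomial of degree less than $q-1$ sums to zero over $\F_q$. Hence the slice $p'=0$ is the sum of the slices $p'\ne0$, and has degree at most $D$. Thus $\alpha$ passes every pair.

In $\F_q$-coordinates on $\F_n$, the function $b\mapsto b^\alpha$ now has degree at most $D$ in each of $s$ variables. The coordinates are linear combinations of $b,b^q,\ldots,b^{q^{s-1}}$, and $sD<q$. So $b^\alpha$ is a linear combination of functions $b^a$ with $0\le a<n$ and $|a|_q\le sD$. The functions $b^a$ with $0\le a<n$ are linearly independent, which proves the claim.

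Start the list with $(0,1)$. Every surviving $\alpha$ with $|\alpha|_q>sD$ fails at least a $1/(2q)$ fraction of the pairs $(1,v)$. Greedily adding the pair that eliminates the most such exponents removes them all in $O(q\log n)$ steps. \qed

\section{Proof of the Few Orbits Lemma}\label{app:orbits}

Let $\Omega$ be the $\E$-space of functions on $V$ spanned by the monomials
\begin{equation}\label{eq:mon}
W^{2^ia+w}\qquad(0\le i<\nu,\ 1\le a\le5n,\ w\in\mathcal W).
\end{equation}
Since $W^{2^\nu}=W$, these are exactly the Frobenius conjugates of the coordinates of $\mu(W)$. Every member of $\Omega$ is therefore an additive function of $\mu(W)$. Conversely, by (F3), every $\F_2$-linear functional of $\mu(W)$ lies in $\Omega$. It suffices to find a small $V_0$ such that no nonzero member of $\Omega$ vanishes on $ZV_0$.

\emph{A curve in $V$.} Extend $\mu$ to $\mu^+$ by allowing $a=0$. By the binomial theorem, $\mu^+(W+v)$ is a linear function of $\mu^+(W)$ for fixed $v$. Start with $V_1=\{0\}$. For each $v$ in an $\F_2$-basis of $V$, replace $V_1$ by $V_1\cup(V_1+v)$, and then keep only a subset whose extended signatures form an $\F_2$-basis of their span. By induction, the final signatures span those of all of $V$, and
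\[
|V_1|\le(5n+1)(\nu+1)\nu\le n^2/5.
\]
No nonzero member of $\Omega$ vanishes on $V_1$. Lagrange interpolation gives a polynomial map $c:\K\to V$ of degree less than $n^2/5$ whose image contains $V_1$.

\emph{Density of nonzero values.} For a residue $\chi$ modulo $\ell$, let $\Omega_\chi$ be spanned by the monomials~\eqref{eq:mon} with exponent congruent to $\chi$. Since $\ell$ is odd, $i$ and $w$ determine $a$ modulo $\ell$. So there are at most $T=6\nu(\nu+1)$ such monomials. We claim that every nonzero $\varphi\in\Omega_\chi$ satisfies
\begin{equation}\label{eq:hit}
\Pr_{\kappa\in\K^*,\ y\in\K}\bigl[\varphi(\kappa c(y))\ne0\bigr]\ge\frac1{2T}.
\end{equation}
Group its monomials by their exponent $r$ modulo $|\K|-1$, so that $\varphi(\kappa W)=\sum_r\kappa^r\varphi_r(W)$. Fix $r$ with $\varphi_r\ne0$. By the Vandermonde determinant, a nonzero combination of at most $T$ characters of $\K^*$ cannot vanish at $T$ consecutive powers of a generator. It is thus nonzero on at least a $1/T$ fraction of $\K^*$. It remains to show that $\varphi_r(c(y))\ne0$ for at least half of all $y\in\K$.

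Put $B=3\log n$, so that $|\K|=2^{12B}$, and view binary digit positions cyclically modulo $12B$. The \emph{offsets} of a monomial~\eqref{eq:mon} are $i$ and, if $w=2^j$, also $j$. For a monomial of $\varphi_r$, every one in the binary expansion of $r$ is within distance $B$ of an offset, and every offset is within distance $B$ of a one. Indeed, if $w=0$ or $j\notin[i,i+B)$, there are no carries. Otherwise $r\equiv2^i(a+2^{j-i})$, where $j-i$ is taken in $[0,B)$, and all its ones lie in $[i,i+B]$.

It follows that all offsets occurring in $\varphi_r$ lie within distance $2B$ of the offsets of one fixed monomial. The intervals $[o,o+B)$, for all these offsets $o$, are covered by two cyclic intervals of length $5B$. They therefore miss two consecutive positions. Raising $\varphi_r$ to a power of two rotates all offsets and preserves its zeros. We may thus assume that every offset, reduced to $[0,12B)$, satisfies $o+B\le12B-2$.

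On the curve, each monomial is a product of at most two factors. Each factor is a polynomial of degree less than $2^B$ in $y^{2^o}$ for an offset $o$, and for $y\in\K$ we may reduce $o$ modulo $12B$. Hence $\varphi_r(c(y))$ agrees on $\K$ with a polynomial of degree less than $2\cdot2^{12B-2}=|\K|/2$. This polynomial is nonzero because the curve contains $V_1$. This proves~\eqref{eq:hit}.

\emph{Greedy selection.} Start with $V_0=\varnothing$, and let
\[
\Phi=\sum_\chi\dim\{\varphi\in\Omega_\chi:\ \varphi|_{V_0}=0\}.
\]
Initially $\Phi\le\ell T$. At every stage at least $\Phi/T$ summands are positive. By~\eqref{eq:hit}, adding some point $\kappa c(y)$ to $V_0$ lowers $\Phi$ by at least $\Phi/(2T^2)$. There are polynomially many candidate points, and the dimensions can be computed by representing functions by their values on $V_1$. After $O(T^2\log n)$ steps, a small number, we reach $\Phi=0$.

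If $\varphi\in\Omega$ now vanishes on $ZV_0$, then Fourier inversion on $Z$ shows that each of its components in the spaces $\Omega_\chi$ vanishes on $V_0$. Hence $\varphi=0$. \qed

\begin{thebibliography}{99}
\bibitem{thornton} M.~A. Thornton, ``Polynomial-time optimal group selection via the double-commutator eigenvalue problem,'' arXiv:2605.00834, 2026.
\bibitem{ep} S.~Evdokimov and I.~Ponomarenko, ``Circulant graphs: recognizing and isomorphism testing in polynomial time,'' \emph{St.\ Petersburg Math.\ J.}, vol.~15, pp.~813--835, 2004.
\bibitem{lubiw} A.~Lubiw, ``Some NP-complete problems similar to graph isomorphism,'' \emph{SIAM J.\ Comput.}, vol.~10, pp.~11--21, 1981.
\bibitem{completion} R.~Fokam Souop and L.~Bitjoka, ``The Cayley completion of a graph,'' arXiv:2608.30894, 2026.
\bibitem{grw} M.~Grohe, G.~Rattan, and G.~J. Woeginger, ``Graph similarity and approximate isomorphism,'' in \emph{Proc.\ MFCS}, 2018.
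\bibitem{owwz} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou, ``Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs,'' in \emph{Proc.\ SODA}, 2014; arXiv:1401.2436.
\bibitem{cfi} J.-Y. Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, pp.~389--410, 1992.
\bibitem{openai} OpenAI, research report, 2026, Chapter~7 (on $n^{1/400}$-hardness of the closest vector problem), as cited in~\cite{song}.
\bibitem{song} Z.~Song, ``Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$,'' Cryptology ePrint Archive, Paper 2026/1655.
\bibitem{pv} F.~Parvaresh and A.~Vardy, ``Correcting errors beyond the Guruswami--Sudan radius in polynomial time,'' in \emph{Proc.\ FOCS}, 2005.
\bibitem{guv} V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J.\ ACM}, vol.~56, no.~4, 2009.
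\bibitem{rs} R.~Rubinfeld and M.~Sudan, ``Robust characterizations of polynomials with applications to program testing,'' \emph{SIAM J.\ Comput.}, vol.~25, pp.~252--271, 1996.
\bibitem{shoup} V.~Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math.\ Comp.}, vol.~54, pp.~435--447, 1990.
\end{thebibliography}

\end{document}
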